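# Attaining the Multicut Cycle Bound Can Require $n^{4/3-o(1)}$ Triangles on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing solvers for the multicut problem, such as RAMA, compute lower bounds from a set of triangle subproblems. We study how many triangles are needed to attain the value of the cycle relaxation exactly, when they may be chosen optimally for the given costs. We construct instances with $n$ nodes that need

1. $(nm)^{2/3-o(1)}$ triangles with $m$ edges, for all $n\le m\le n^2$,
2. $nL^{1-o(1)}$ triangles at maximum degree three, where conflicted cycles of length $L\le n^{1/3}$ suffice, and
3. $n^{6/5-o(1)}$ triangles on voxel grids.

The second bound matches the cost of triangulating every cycle separately, up to a factor $L^{o(1)}$. Even with arbitrary subproblems of bounded size, some sparse instances need $n^{7/6-o(1)}$ of them.

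Conversely, $\tilde O(n\sqrt m)$ triangles always suffice, and $\tilde O(n^{5/4})$ suffice on voxel grids. The exponents in the first and third bounds cannot be raised without polynomially improving the Coppersmith–Elkin lower bound for weighted distance preservers.

## 1. Introduction

The multicut problem [5] asks for a clustering of a graph that minimizes the total cost of the edges between clusters. The quality of a clustering is commonly certified with the cycle relaxation. Fast solvers [1, 17] triangulate violated cycles and pass messages between edges and triangles. Their memory and their work per iteration grow linearly with the number of triangles.

The RAMA solver of Abbas and Swoboda [1] runs this scheme on a GPU with cycles of length at most five. Its authors name GPU memory as the limiting resource and suggest longer cycles as a source of further gains. Since many cycles can share a triangle, one might hope that a good separation routine reaches the full cycle bound with nearly linearly many triangles.

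We show that this is impossible in the worst case, whatever separation routine and message schedule are used. Our contributions are the following.

***Lower Bounds:* Sparse Graphs & Voxel Grids.** Attaining the cycle bound can require $n^{4/3-o(1)}$ triangles at maximum degree three and $n^{6/5-o(1)}$ on voxel grids (Theorem 9). Larger subproblems of bounded size do not restore linear size (Theorem 10).

***Gadget:* Many Slopes from Few Edges.** The main tool is a parametric shortest path instance of size $s^{o(1)}$ whose optimal value takes $s$ different integer slopes, all of magnitude at most $s^{1+o(1)}$ (Lemma 6).

***Upper Bounds:* Rerouting.** An optimal cycle packing can be rerouted so that it needs no more triangles than a worst-case distance preserver has edges, up to logarithmic factors and a near-linear term (Theorem 12).

The lower bounds concern exact attainment, with an extension to inverse polynomial error in Lemma 8. They make no claim about a fixed relative error.

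## 2. Related Work

**Triangle formulations:** The cycle relaxation is due to Chopra and Rao [5]. Its dual packs conflicted cycles [13]. Nguyen, Minoux and Nguyen [15] show that $O(nm)$ triangles suffice for all costs simultaneously. For given costs, a basic solution needs at most $\binom n2$ triangle inequalities, as noted in [16]. We know of no earlier lower bound superlinear in $m$ for triangles chosen with knowledge of the costs. The compact multicommodity flows of [10] are approximate and do not address this question.

**Distance preservers:** Let $\mathrm{DP}(n,p)$ be the least number such that every undirected graph with at most $n$ nodes and positive lengths has, for any set of at most $p$ pairs, a subgraph with at most that many edges preserving their distances. Coppersmith and Elkin [6] prove $\mathrm{DP}(n,p)=O(n\sqrt p)$, and a lower bound $\Omega((np)^{2/3})$ from point–line incidences. For unweighted graphs, $O((np)^{2/3})$ edges suffice when $p\ge n$ [3]; see [9] for smaller $p$. Recent work on weighted graphs is [19].

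We use the point–line pattern of [6]. Their graph has one edge per incidence, so it does not itself give a superlinear bound. Sparse layered graphs whose paths share only short pieces go back to Hesse [11]; see [12] for later constructions.

**Parametric shortest paths:** Carstensen [4] and Mulmuley and Shah [14] obtain quasi-polynomially many breakpoints by a recursion with three copies, and our gadget follows this pattern. In the account of Gajjar and Radhakrishnan [7], $N^k$ breakpoints come with a weight bound of $N^{O(k^2)}$. We need slopes almost linear in the number of breakpoints, which calls for different weights. The cancellation in our recursion resembles the register programs of [2].

## 3. Method

An instance is a graph $G=(V,E)$ with costs $c\in\mathbb R^E$. Edges in $E^-=\{e:c_e<0\}$ are *repulsive*, and $E^+=E\setminus E^-$. Node pairs outside $E$ have cost zero. A *triangle* is any set of three nodes. For a set $T$ of triangles let

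$$P_T=\Big\{y\in[0,1]^{\binom V2}:\ y_{uv}\le y_{uw}+y_{wv}\ \text{ whenever }\{u,v,w\}\in T\Big\},\qquad \mathrm{LB}(T)=\min_{y\in P_T}\langle c,y\rangle .$$

By LP duality, $\mathrm{LB}(T)$ is the optimum of the Lagrange decomposition of [1, 17] with triangles $T$ and zero-cost chords. It therefore bounds what any message passing on $T$ can achieve.

Taking all triangles gives the value $\mathrm{LP}$ of the cycle relaxation. A cycle is *conflicted* if it has exactly one repulsive edge. With $C$ ranging over conflicted cycles, we have [13]

$$\mathrm{LP}=\sum_{e\in E^-}c_e+\max\Big\{\sum_C f_C:\ f\ge0,\ \sum_{C\ni e}f_C\le|c_e|\ \ \forall e\in E\Big\}.\tag{1}$$

**Definition 1 (Triangle Number).** $\mathrm{tri}(G)=\min\{|T|:\mathrm{LB}(T)=\mathrm{LP}\}$.

If (1) has an optimum on cycles of length at most $L$, it has one on at most $m=|E|$ such cycles. Triangulating them gives

$$\mathrm{tri}(G)\le mL.\tag{2}$$

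A *voxel grid* is a box in $\mathbb Z^3$, of any side lengths, with the 6-neighbourhood. Proofs of the statements below are in the Appendix.

### 3.1. Primal: Routes & Walks

**Definition 2 (Routed Instance).** An instance is *routed* if every repulsive edge $uv$ has cost $-1$ and a designated $uv$-path in $E^+$, its *route*, and the cost of each $e\in E^+$ is the number of routes through $e$.

The objective of a routed instance is a sum of slacks of cycle inequalities. Hence $\mathrm{LP}=0$, and the clustering with one cluster attains it. In particular the relaxation is tight, so only the size of the certificate is at issue.

**Definition 3 ($T$-Walks).** Every edge of $E^+$ is a $T$-walk. If $\{u,v,w\}\in T$, a $T$-walk from $u$ to $w$ followed by a $T$-walk from $w$ to $v$ is a $T$-walk.

**Lemma 4.** *Let a routed instance have positive integer lengths on $E^+$ under which all routes are shortest paths, of length at most $X-1$. Call $uv\in E^-$ covered if some shortest $uv$-path is a $T$-walk. If $k$ repulsive edges are not covered, then $\mathrm{LB}(T)\le-k/X$.*

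**Lemma 5.**

*(a) If a routed instance $G$ is a minor of a graph $G'$, extending its routes through the branch sets gives a routed instance on $G'$ with $\mathrm{tri}(G')\ge\mathrm{tri}(G)$.*

*(b) The triangle number of a disjoint union of routed instances is at least the sum of their triangle numbers.*

By Lemma 4, we need many long shortest paths in a small graph, no two of which share a long piece. Lemma 5 then transfers the bound to restricted graph classes.

### 3.2. Gadget: Many Slopes from Few Edges

Two lines share at most one point, so lines with $s$ slopes through $R+1$ columns of points have the required property. A direct realization needs $s$ edges per point. The following gadget replaces them by $s^{o(1)}$ edges.

**Lemma 6.** *For every integer $s\ge2$ there is a layered acyclic graph $H$ with $s^{o(1)}$ nodes and edges, whose first and last layers are a single source and a single sink, with the following properties.*

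*(a) Each edge has integer weights with $|a(e)|\le s^{1+o(1)}$ and $|b(e)|\le s^{2+o(1)}$.*

*(b) There is a set $\mathcal A$ of $s$ integers such that for each $\alpha\in\mathcal A$ and some $t_\alpha\in\mathbb R$, every source–sink path $Q$ minimizing $b(Q)+t_\alpha a(Q)$ has $a(Q)=\alpha$.*

Let $h$ be the number of edges on a source–sink path. Put $A=\max\{s,\,h\max_e|a(e)|\}$ and $B=\max_e|b(e)|$.

**Definition 7 (Lifted Instance).** For $R\ge4$, chain $R$ copies of $H$, with copy $i$ running from junction $J_i$ to junction $J_{i+1}$, $0\le i<R$. The instance $G(s,R)$ consists of:

- a node $(v,\xi)$ for each node $v$ of the chain and each integer $|\xi|\le2RA$;
- for each chain edge $e=u\to v$, all edges $(u,\xi)(v,\xi+a(e))$, of length $\Lambda+b(e)$, where $\Lambda=(Rh+1)B+1$;
- a repulsive edge $(J_0,\xi)(J_R,\xi+R\alpha)$ for each $0\le\xi<Rs$ and $\alpha\in\mathcal A$, routed along a shortest path.

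The costs are those of Definition 2.

**Lemma 8.** *$G(s,R)$ has at most $R^2s^{1+o(1)}$ nodes and non-repulsive edges, and $Rs^2$ repulsive edges. It satisfies*

$$\mathrm{tri}(G(s,R))\ge R^2s^2/4 .$$

*If $|T|\le R^2s^2/8$, then $\mathrm{LB}(T)\le-|E^-|/(R^2s^{2+o(1)})$.*

Since $\mathrm{LB}(\varnothing)=-|E^-|$, the last statement says that an inverse polynomial fraction of the initial gap remains.

### 3.3. Lower Bounds

**Theorem 9.** *There are routed instances with at most $n$ nodes of each of the following kinds.*

*(a) For $n\le m\le n^2$: at most $m$ edges, and $\mathrm{tri}\ge(nm)^{2/3-o(1)}$.*

*(b) For sufficiently large $L\le n^{1/3}$: maximum degree three, routes closing cycles of length at most $L$, and $\mathrm{tri}\ge nL^{1-o(1)}$. Here $o(1)$ refers to $L\to\infty$.*

*(c) A voxel grid with $\mathrm{tri}\ge n^{6/5-o(1)}$.*

Part (b) matches (2) up to a factor $L^{o(1)}$. For $L=\lfloor n^{1/3}\rfloor$ it gives $n^{4/3-o(1)}$.

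Solvers may also use stronger subproblems, for example to enforce odd wheel inequalities [17]. For a family $\mathcal K$ of node sets, let $\mathrm{LB}(\mathcal K)$ be the minimum of $\langle c,y\rangle$ over all $y\in[0,1]^{\binom V2}$ whose restriction to each $K\in\mathcal K$ is a convex combination of multicuts of the complete graph on $K$.

**Theorem 10.** *There are routed instances with at most $n$ nodes and $n$ edges on which $\mathrm{LB}(\mathcal K)\ge\mathrm{LP}$ implies $\sum_{K\in\mathcal K}|K|^3\ge n^{7/6-o(1)}$.*

### 3.4. Dual: Rerouting & Upper Bounds

The paths of an optimal packing need not be unique shortest paths, so preserver bounds do not apply to them directly. The next lemma shows that all ties can be paid for with $2m$ additional pairs.

**Lemma 11.** *Let each edge $\sigma$ of a multigraph on $U$ carry a load vector $w_\sigma\in\mathbb R^m_{\ge0}$, and put $w_Q=\sum_{\sigma\in Q}w_\sigma$. Any $p$ paths $Q$ with weights $f_Q>0$ can be replaced by at most $p+m$ weighted paths such that*

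*(a) the total weight between each pair of endpoints is unchanged,*

*(b) no coordinate of $\sum_Qf_Qw_Q$ increases, and*

*(c) at most $\mathrm{DP}(|U|,p+2m)+m$ edges are used.*

We apply it on a hierarchy of node sets, chosen by sampling [18] or by nested dissection [8].

**Theorem 12.** *Let $p=m(3+\lceil\log_2n\rceil)$. Every instance with $n$ nodes and $m$ edges satisfies*

$$\mathrm{tri}(G)=O\big((\mathrm{DP}(n,p)+p)\log^2n\big).$$

*On a voxel grid, for every power of two $r\le n$,*

$$\mathrm{tri}(G)=O\big(nr+(\mathrm{DP}(3n/r,p)+p)\log^2n\big).$$

**Discussion.** The table lists the resulting worst-case bounds. The unconditional upper bounds use $\mathrm{DP}(n,p)=O(n\sqrt p)$ and $r\approx n^{1/4}$. The last column uses $r\approx n^{1/5}$ and assumes $\mathrm{DP}(n,p)\le(np)^{2/3+o(1)}$ for $p\ge n$. We do not prove this assumption.

| Instances | Lower bound | Upper bound | Conditional upper bound |
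|---|---|---|---|
| $n\le m\le n^2$ | $(nm)^{2/3-o(1)}$ | $\tilde O(n\sqrt m)$ | $(nm)^{2/3+o(1)}$ |
| Degree three | $n^{4/3-o(1)}$ | $\tilde O(n^{3/2})$ | $n^{4/3+o(1)}$ |
| Degree three, optimal cycles of length $\le L\le n^{1/3}$ | $nL^{1-o(1)}$ | $O(nL)$ | not needed |
| Voxel grids | $n^{6/5-o(1)}$ | $\tilde O(n^{5/4})$ | $n^{6/5+o(1)}$ |

## 4. Conclusion

No choice of nearly linearly many triangles attains the cycle bound on all sparse graphs, or even on all voxel grids. Up to length $n^{1/3}$, the worst-case cost of longer cycles is essentially that of triangulating them one by one. Optimality of the exponents $4/3$ and $6/5$ is conditional on the preserver bound above.

Our bounds count all distinct triangles used on the original graph during a run. A solver that discards triangles must still process that many, but may need less memory. Reductions by persistency criteria lie outside the model.

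## 5. Appendix

### 5.1. Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $d_T(u,v)$ be the least length of a $T$-walk from $u$ to $v$, or $\infty$ if there is none. By Definition 3, $d_T$ satisfies the triangle inequalities of $T$. Hence $y=\min\{1,d_T/X\}$ lies in $P_T$.

Let $uv\in E^-$ have a route of length $d\le X-1$. The values of $y$ along the route sum to at most $d/X$. Moreover $y_{uv}\ge d/X$, and $y_{uv}\ge(d+1)/X$ if $uv$ is not covered. Summing over $E^-$ gives $\langle c,y\rangle\le-k/X$. ∎

*Proof of Lemma 5.* (a) Fix one edge of $G'$ to represent each edge of $G$. After the routes are extended, representatives have their original costs, and all other nonzero costs lie inside branch sets.

Let $\pi$ send each branch set to its node of $G$, and any remaining nodes to an arbitrary node. Given triangles $T'$ in $G'$, let $T$ consist of their three-element images under $\pi$. For $y\in P_T$ put $y'_{uv}=y_{\pi(u)\pi(v)}$, read as $0$ if $\pi(u)=\pi(v)$. Then $y'$ lies in $P_{T'}$ and has the same cost as $y$. Thus $\mathrm{LB}(T')=0$ implies $\mathrm{LB}(T)=0$.

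(b) Suppose the triangles inside one of the instances admit a point of negative cost. Extend it by $0$ inside the other instances and by $1$ between different instances. The result satisfies all triangles and has negative cost. ∎

### 5.2. Proof of Lemma 6

Put

$$k=\lceil\sqrt{\log_2 s}\,\rceil,\quad D=\lceil s^{1/k}\rceil,\quad N=4kD,\quad \Theta_j=(16N)^{k-j},\quad W_j=4N\Theta_j .$$

Then $N$ and $3^k$ are $s^{o(1)}$, and $(16N)^k=s^{1+o(1)}$.

**Construction.** For $0\le j\le k$ and integers $|\theta|\le\Theta_j$ we define a layered graph $M_j(\theta)$. Each layer has *rows* $0,\dots,N$. Edge costs are affine functions $at+b$ of a parameter $t$.

The graph $M_0(\theta)$ has two layers and edges $x\to x$ of cost $\theta xt$. For $j\ge1$ write $W=W_j$. The graph $M_j(\theta)$ is the concatenation of

1. $M_{j-1}(\theta+2W)$;
2. all edges $x\to z$, of cost $N^{-j}\big(W(z-x)^2-\theta x(z-x)\big)$;
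3. $M_{j-1}(-4W)$;
4. all edges $z\to x$, of cost $N^{-j}W(z-x)^2$;
5. $M_{j-1}(2W)$.

The three arguments are admissible because $4W=\Theta_{j-1}$. There are $2\cdot3^j-1$ layers of edges.

**Invariant.** Fix digits $d_1,\dots,d_k\in\{0,\dots,D-1\}$ and put $\rho_j=t-\sum_{i\le j}d_iN^{-i}$. Let $t$ range over the open interval $0<\rho_k<N^{-k}/4$. Since $D\le N/4$, downward induction gives $0<N^j\rho_j\le1/4$ for all $j$. Define

$$\kappa_0=0,\qquad\kappa_j=3\kappa_{j-1}+2W_jN^j(\rho_j^2-\rho_{j-1}^2),\qquad\Delta_j=W_jN^{-j}/4 .$$

We claim:

(i) Every path through $M_j(\theta)$ from row $x$ to row $x'$ costs at least $\kappa_j+\theta x\rho_j+[x\ne x']\Delta_j$.

(ii) If $x\le N-jD$, some path from row $x$ to row $x$ costs exactly $\kappa_j+\theta x\rho_j$.

In words, the gadget multiplies the row number by the remainder $\rho_j$ and restores the row. Both claims hold for $j=0$.

For $j\ge1$ write $d=d_j$ and $\epsilon=N^j\rho_j$, so that $N^j\rho_{j-1}=d+\epsilon$. Let a path enter the three copies of $M_{j-1}$ in rows $x_1,x_2,x_3$ and leave them in rows $x_1',x_2',x_3'$. Let $\nu$ count the indices with $x_i\ne x_i'$. Since $N^j\Delta_{j-1}=4N^2W$, induction shows that the path costs at least

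$$3\kappa_{j-1}+N^{-j}(\Psi+4N^2W\nu),$$

where

$$\Psi=(d+\epsilon)\big((\theta+2W)x_1-4Wx_2+2Wx_3\big)+W(x_2-x_1')^2+W(x_2'-x_3)^2-\theta x_1'(x_2-x_1').$$

Put $\Psi_0=2W(\epsilon^2-(d+\epsilon)^2)+\theta x_1\epsilon$. Then $3\kappa_{j-1}+N^{-j}\Psi_0=\kappa_j+\theta x_1\rho_j$. So (i) follows from

$$\Psi+4N^2W\nu\ \ge\ \Psi_0+[x_1\ne x_3']\,W/4.\tag{3}$$

We prove (3) using $|\theta|N\le W/4$.

*Case $\nu\ge1$.* We have $d+\epsilon\le N/4$ and $\theta+2W\ge0$, so $\Psi\ge-WN^2-WN/4$. The left side of (3) is at least $2W$. The right side is at most $W/16+W/4$.

*Case $\nu=0$.* Write $x_2-x_1=d+e_1$ and $x_2-x_3=d+e_2$. Expanding gives

$$\Psi=\Psi_0+W(e_1^2-2\epsilon e_1)+W(e_2^2-2\epsilon e_2)-\theta x_1e_1 .$$

Every integer $e$ satisfies $e^2-2\epsilon e\ge|e|/2$. Hence $\Psi\ge\Psi_0+(|e_1|+|e_2|)W/4$. If $x_1\ne x_3$, then $e_1\ne e_2$, which proves (3).

For (ii), take $x_1=x_3=x$ and $x_2=x+d\le N-(j-1)D$, and use (ii) in each copy. Then $\nu=e_1=e_2=0$ and all estimates are equalities.

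**Slopes.** Let $H$ be $M_k(0)$, with only row $0$ kept in the first and last layers. By (i) and (ii), its shortest path cost on the above interval is $\kappa_k$. This is affine in $t$, with slope

$$\alpha=-\sum_{j=1}^k3^{k-j}\,4W_jd_j=-16N\sum_{j=1}^k(48N)^{k-j}d_j .$$

The $D^k\ge s$ digit strings give distinct slopes, of which we keep $s$.

Take $t_\alpha$ in the interval. The cost of a path that is shortest at $t_\alpha$ is affine, is at least $\kappa_k$ on the open interval, and equals $\kappa_k$ at $t_\alpha$. Its slope is therefore $\alpha$.

Finally, all $a(e)$ and $N^kb(e)$ are integers, and $|a(e)|,|b(e)|\le(16N)^kN$. Multiplying all $b(e)$ and $t_\alpha$ by $N^k$ completes the proof. ∎

### 5.3. Proof of Lemma 8

The size bounds follow from $A=s^{1+o(1)}$.

**Shortest paths.** Fix the repulsive edge with parameters $(\xi,\alpha)$. Call a walk *forward* if each step goes to the next layer. A forward walk between the two endpoints has length at most $Rh(\Lambda+B)$. Any other walk has length at least $(Rh+2)(\Lambda-B)$, which is larger.

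Forward walks from $(J_0,\xi)$ never leave the range $[-2RA,2RA]$. Those ending at $(J_R,\xi+R\alpha)$ thus correspond to sequences $Q_1,\dots,Q_R$ of source–sink paths in $H$ with $\sum_ia(Q_i)=R\alpha$. Their length is

$$Rh\Lambda-t_\alpha R\alpha+\sum_i\big(b(Q_i)+t_\alpha a(Q_i)\big).$$

By Lemma 6(b), minimizing each summand separately respects the constraint. So in every shortest path each summand is minimal, and each $a(Q_i)$ equals $\alpha$. Hence

$$\text{every shortest path for }(\xi,\alpha)\text{ contains }(J_i,\xi+i\alpha)\text{ for all }i.\tag{4}$$

**Counting triangles.** Suppose the edge is covered. Its $T$-walk has a binary derivation tree with $Rh$ leaves, whose inner nodes are labelled by triangles. Call a tree node *large* if it has at least $2h$ leaves below it. More than $R/2$ maximal subtrees contain no large node, so there are more than $R/2-1\ge R/4$ large nodes.

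The subwalk of an inner node runs from the lowest-layer node $u$ of its triangle to the highest-layer node $v$. Hence different nodes of one tree have different triangles.

Suppose a triangle labels large nodes for both $(\xi,\alpha)$ and $(\xi',\alpha')$. Both $uv$-subwalks are shortest. Substituting the first for the second therefore gives a shortest path for $(\xi',\alpha')$. The first subwalk has at least $2h$ edges, so it contains $(J_i,\xi+i\alpha)$ for two consecutive values of $i$. By (4), $(\xi',\alpha')=(\xi,\alpha)$.

Thus at most $4|T|/R$ of the $Rs^2$ repulsive edges are covered. Lemma 4 with $X=Rh(\Lambda+B)+1\le R^2s^{2+o(1)}$ gives both claims. ∎

### 5.4. Proof of Theorem 9

**(a)** Put $s=\lfloor(m^2/n)^{1/3}\rfloor$. Choose $1\le g\le s^{o(1)}$ such that, for all $R$, $G(s,R)$ has at most $gR^2s$ nodes and non-repulsive edges. Put $R=\lfloor(n^2/m)^{1/3}/(2g)\rfloor$. Then $gR^2s\le n/4$ and $Rs^2\le m/2$. If $R\ge4$, Lemma 8 gives $\Omega((nm)^{2/3}/g^2)$ triangles.

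Otherwise $(nm)^{2/3}<8gm$. Take a star on $\lfloor\sqrt m\rfloor$ nodes and join all pairs of leaves by repulsive edges, routed through the centre. Every repulsive edge must lie in a triangle, so $\Omega(m)$ triangles are needed.

**(b)** In $G(s,s)$, replace each node by a balanced binary tree with one leaf per incident edge. The result has maximum degree three, $s^{3+o(1)}$ nodes, and routes with $s^{1+o(1)}$ edges. By Lemmas 5(a) and 8 it needs $s^4/4$ triangles.

Choose $s=L^{1-o(1)}$ such that it has at most $L^3$ nodes and its routes have fewer than $L$ edges. Apply Lemma 5(b) to $\lfloor n/L^3\rfloor$ disjoint copies.

**(c)** The instance $G(q^2,q)$ needs $q^6/4$ triangles. By Lemma 5(a), it suffices to find it as a minor of a voxel grid with $q^{5+o(1)}$ voxels. We first construct overlapping regions and then separate them.

*Regions.* Write $\xi=q\xi_1+\xi_2$ with $0\le\xi_2<q$. Use the box $[0,q^2]\times[-2A,2A]\times[0,q-1]$, which has $q^{5+o(1)}$ voxels. If $v$ is $J_i$ or an inner node of copy $i$, the *home* of $(v,\xi)$ is $(iq,\xi_1,\xi_2)$.

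For an edge $(u,\xi)\to(v,\xi')$ of copy $i$, let $\omega=(\xi_1+\xi_2)\bmod q$. Its *wire* starts at the home of $(u,\xi)$ and has four legs:

1. along axis 1 to coordinate $iq+\omega$;
2. along axis 2 to coordinate $\xi_1'$;
3. along axis 3 to coordinate $\xi_2'$;
4. along axis 1 to the home of $(v,\xi')$.

Fix a chain edge and a voxel, and count the values of $\xi$ whose wire contains the voxel.

- On legs 1 and 4, the voxel determines $\xi$.
- On leg 2, it determines $\omega$ and $\xi_2$, hence $\xi_1\bmod q$. It also determines $\xi_1$ to within $A/q+1$. This leaves $O(A/q^2)=q^{o(1)}$ choices.
- On leg 3, it determines $\omega$ and $\xi_1'$. The latter confines $\xi$ to $q$ consecutive integers and hence $\xi_1$ to two values. Then $\omega$ determines $\xi_2$.

Only two copies of $H$ can reach a given voxel, so each voxel lies on $q^{o(1)}$ wires.

The *region* of a node consists of its home and its outgoing wires. For $0\le\xi<q^3$, add the lines $(*,\xi_1,\xi_2)$ and $(\xi_1,*,\xi_2)$ to the region of $(J_0,\xi)$. Add the line $(*,\xi_1',\xi_2')$ to the region of each $(J_q,\xi')$. This puts each voxel in at most three further regions.

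A repulsive edge has $\xi'=\xi+q\alpha$, so $\xi_2'=\xi_2$, and the regions of its endpoints meet at $(\xi_1,\xi_1',\xi_2)$. Thus regions are connected, adjacent nodes have intersecting regions, and each voxel lies in at most $\gamma=q^{o(1)}$ regions.

*Separation.* Replace each voxel by a cube $\{1,\dots,7\gamma\}^3$. Let *slot* $i$ consist of the three axis-parallel lines through $(i,i,i)$ and the points $(j,i,z)$ with $i<z<j$. Slots are connected and disjoint. Slots $i<j$ are adjacent through $(j,i,j-1)$ and $(j,i,j)$. Slots with equal index in neighbouring cubes are adjacent too.

Give each region its own slot among the first $\gamma$ in each of its voxels. Split the edges of the original box into six matchings by axis and parity, and reserve $\gamma$ further slots for each matching. For every box edge inside a region, give the region its own reserved slot, with the same index in both cubes.

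The resulting sets are disjoint and connected. Two of them are adjacent whenever their regions intersected. They are therefore the branch sets of the required minor. ∎

### 5.5. Proof of Theorem 10

**Instance.** Modify $G(s,R)$ with $R=s$ by turning $b$ into a second coordinate. Nodes are $(v,\xi,\eta)$ with $|\xi|\le 2RA$ and $|\eta|\le2R\max\{s^2,hB\}$. A chain edge $e$ shifts $(\xi,\eta)$ by $(a(e),b(e))$.

Let $\beta_\alpha$ be the common value of $b$ on the minimizers in Lemma 6(b). For $0\le\xi<Rs$, $0\le\eta<Rs^2$ and $\alpha\in\mathcal A$, add a repulsive edge from $(J_0,\xi,\eta)$ to $(J_R,\xi+R\alpha,\eta+R\beta_\alpha)$, with a forward route. There are $s^{6+o(1)}$ nodes and edges, and $s^6$ repulsive edges.

On every forward path between these endpoints, the total of $b+t_\alpha a$ is $R$ times its minimum over $H$. So the path uses a minimizer in each copy and passes through all nodes $(J_i,\xi+i\alpha,\eta+i\beta_\alpha)$. The count in Section 5.3 now applies with forward paths in place of shortest paths. It shows that if every repulsive edge has a forward $T$-walk, then $|T|\ge s^7/4$.

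**A feasible point.** Let $T$ consist of all triples inside members of $\mathcal K$. Write $u\prec v$ if there is a forward $T$-walk from $u$ to $v$. This relation is transitive on each $K\in\mathcal K$. Number the nodes $1,\dots,n'$ in order of layers. For small $\delta>0$ and $u<v$ put

$$y_{uv}=\frac{v-u}{n'}+2\delta^{v-u}\,[u\not\prec v].$$

The first term telescopes along routes, and the second vanishes on $E^+$. Hence $\langle c,y\rangle<0$ unless every repulsive edge has a forward $T$-walk. Since $|T|\le\sum_K|K|^3$, it remains to show that $y$ is feasible on each $K$ for sufficiently small $\delta$.

A set $I\subseteq K$ *inverts* a pair $u<v$ if $u\notin I$ and $v\in I$. The cut between $I$ and $K\setminus I$ has incidence vector

$$\chi^I_{uv}=\mathbf 1_I(u)-\mathbf 1_I(v)+2\,[I\text{ inverts }uv].$$

For $u<v$ in $K$ with $u\not\prec v$, put $I_{uv}=\{w\in K:w<u\text{ or }w\preceq v\}$. This set inverts $uv$. Every pair $u'v'$ that it inverts satisfies $u\le u'<v'\le v$ and, by transitivity, $u'\not\prec v'$.

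We can therefore choose weights $\mu_{uv}$, in order of decreasing $v-u$, such that the sets inverting each pair with $u\not\prec v$ have total weight $\delta^{v-u}$. By induction, $\mu_{uv}=\delta^{v-u}(1-O(\delta))>0$.

The remainder $y-\sum\mu_{uv}\chi^{I_{uv}}$ has value $\varphi(w')-\varphi(w)$ on each pair $w<w'$ of $K$, where

$$\varphi(w)=w/n'+\sum\mu_{uv}\mathbf 1_{I_{uv}}(w)=w/n'+O(\delta).$$

For small $\delta$, $\varphi$ is increasing. So the remainder is a nonnegative combination of the cuts of initial segments of $K$. All weights together sum to at most $1-1/n'+O(\delta)<1$, and the rest goes to the empty cut. ∎

### 5.6. Proof of Lemma 11

Let the given paths have endpoints $u_i,v_i$ and weights $f_i$. Consider the Minkowski sum

$$\Pi=\sum_{i=1}^pf_i\,\mathrm{conv}\{\mathbf 1_Q:Q\text{ a }u_iv_i\text{-path}\}.$$

Intersect it with the $m$ constraints that $\sum_\sigma z_\sigma w_\sigma$ be at most the present load. Let $z$ be a vertex of the intersection minimizing $\sum_\sigma z_\sigma$, and let $F$ be the smallest face of $\Pi$ containing $z$. Then $\dim F\le m$. Otherwise $z$ could move in two opposite directions within $F$ without changing the load.

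By LP duality, $z$ minimizes over $\Pi$ the linear function with coefficients $1+\langle\mu,w_\sigma\rangle$, for some $\mu\ge0$. Hence so does all of $F$. Add a small multiple of a linear function whose set of minimizers is $F$. This gives positive lengths $\ell$ with

$$F=\sum_if_i\,\mathrm{conv}\{\mathbf 1_Q:Q\text{ an }\ell\text{-shortest }u_iv_i\text{-path}\}.$$

Perturb $\ell$ so that all shortest paths become unique while remaining $\ell$-shortest. Call these paths *canonical*.

Start with the union $S$ of the $p$ canonical $u_iv_i$-paths. While some $\ell$-shortest $u_iv_i$-path traverses an edge $\sigma\notin S$, say from $x$ to $x'$, add to $S$ the canonical $u_ix$-path, the edge $\sigma$, and the canonical $x'v_i$-path.

These three form an $\ell$-shortest $u_iv_i$-path. Its difference from the canonical $u_iv_i$-path is a direction in $F$ that is nonzero at $\sigma$. All earlier differences vanish at $\sigma$. So the differences are linearly independent, and there are at most $m$ steps.

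Thus $S$ consists of at most $p+2m$ canonical paths and $m$ further edges. A preserver must contain the unique shortest path of each of its pairs, and only the shortest of any parallel edges can occur on such a path. Hence $|S|\le\mathrm{DP}(|U|,p+2m)+m$.

Since $z\in F$, it is a weighted sum of paths inside $S$. Their weights satisfy $p$ equations and $m$ load inequalities. A basic solution of this system uses at most $p+m$ paths. ∎

### 5.7. Proof of Theorem 12

The *fan* of a sequence $v_0,\dots,v_l$ of distinct nodes is the set of triangles $\{v_0,v_i,v_{i+1}\}$, $1\le i<l$. It implies $y_{v_0v_l}\le\sum_iy_{v_iv_{i+1}}$.

**Invariant.** Take an optimum of (1) with at most $m$ cycles. Let $\delta_e$ be the weight packed through $e\in E^-$, and let $c^+$ be the restriction of $c$ to $E^+$.

We maintain triangles $T$, a multigraph on a set $U\subseteq V$, and weighted paths $Q$ in it with endpoint pairs $\partial Q$. Its edges are called *segments* and carry loads $w_\sigma\in\mathbb R_{\ge0}^{E^+}$. For all $y\in P_T$ we require

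$$y_{uv}\le\langle w_\sigma,y\rangle\quad\text{for every segment }\sigma=uv,\tag{5}$$

$$\langle c^+,y\rangle-\sum_{e\in E^-}\delta_ey_e\ \ge\ \sum_Qf_Q\big(\langle w_Q,y\rangle-y_{\partial Q}\big).\tag{6}$$

Initially $U=V$ and $T=\varnothing$. The segments are the edges of $E^+$, with unit vectors as loads. The paths are the packed cycles without their repulsive edges. Both conditions hold with equality.

Once no paths remain, (6) and $\delta_e+c_e\le0$ give

$$\langle c,y\rangle\ge\sum_{e\in E^-}(\delta_e+c_e)y_e\ge\sum_{e\in E^-}(\delta_e+c_e)=\mathrm{LP}.$$

**One round.** Given $U'\subseteq U$, cut every path at its nodes in $U'$ into *pieces*.

- If a path has at most one node in $U'$, add the fans of its pieces and at most one triangle joining them. By (5), its term in (6) is now nonnegative, and we delete the path.
- Otherwise let $u',v'$ be its first and last nodes in $U'$, and let $u,v$ be its endpoints. Add the fans of the pieces from $u$ to $u'$ and from $v'$ to $v$. Add also the fan of $u,u',v',v$, omitting repetitions. Replace the path by its subpath from $u'$ to $v'$. By (5), its term in (6) does not increase.

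The pieces of the remaining paths become segments on $U'$, with summed loads. Apply Lemma 11, which preserves (6) because $y\ge0$. Discard the unused segments, and only then add the fans of the remaining new segments. This restores (5).

**General graphs.** Keep each node of $U$ independently with probability $1/4$. By Markov's inequality and a union bound, some outcome $U'$ has $|U'|\le|U|/2$ and meets every run of $Z=O(\log n)$ consecutive nodes on every path.

After at most $\lceil\log_2n\rceil$ rounds no path remains. Each round increases the number of paths by at most $m$, so Lemma 11 always involves at most $p$ pairs. Every piece has at most $Z+1$ nodes. A round therefore adds $O(Z(\mathrm{DP}(|U'|,p)+p))$ triangles, which proves the first bound.

**Voxel grids.** Number the coordinates from $1$, and let $U_j$ be the set of voxels with some coordinate divisible by $2^j$. Then $|U_j|\le3n/2^j$. Run rounds with $U'=U_j$ for $j=1,\dots,\log_2r$, omitting Lemma 11. Then continue as for general graphs on at most $3n/r$ nodes.

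In round $j\le\log_2 r$, each piece represents a grid path whose interior avoids $U_j$. The sides of its fan therefore join nodes of $U_{j-1}$ at $\ell_\infty$-distance at most $2^j$. There are $O(|U_{j-1}|\,4^j)=O(n2^j)$ such pairs. Apart from these fans, the round adds $O(n)$ triangles.

Hence the final $T$ has

$$O\big(nr+(\mathrm{DP}(3n/r,p)+p)\log^2n\big)$$

distinct sides. An optimal dual solution for $\mathrm{LB}(T)$ uses a conic combination of homogeneous triangle inequalities in that many variables. By Carathéodory's theorem, the same combination can be written with at most that many inequalities. Their triangles attain $\mathrm{LP}$. ∎
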